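# Quadratic Rotundity as the Threshold for Lower Regularity of Minimal Time Functions with Prox-Regular Targets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Colombo, Goncharov and Mordukhovich proved that the minimal time function of a proximally regular target in a Hilbert space is lower regular if the minimal time projection is locally single-valued and Hölder with exponent greater than 1/2. We determine how much rotundity of the dynamics is needed to remove the Hölder condition. For every function $\omega(\varepsilon)=o(\varepsilon^2)$ we construct in $\mathbb R^3$ a symmetric dynamics, with modulus of rotundity at least $\omega$ near zero, and a uniformly prox-regular target. Outside this target the projection is single-valued and locally 1/2-Hölder, yet the minimal time function has no Fréchet subgradient along a whole ray. No such example exists in the plane. In contrast, for dynamics with a quadratic modulus and prox-regular targets in any Hilbert space, lower regularity on an open set outside the target is equivalent to single-valuedness and continuity of the projection on that set.

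**Keywords** Minimal time function · Minimal time projection · Lower regularity · Strong convexity · Prox-regular set

**Mathematics Subject Classification** 49J52 · 49J53 · 41A65 · 46B20

## 1 Introduction

In a real Hilbert space $X$, consider the *minimal time* problem with constant dynamics:

$$\text{minimize } t\ge 0\ \text{ subject to }\ (x+tF)\cap C\ne\emptyset. \tag{1.1}$$

Throughout, the *target* $C$ is nonempty and closed, and the *dynamics* $F$ is closed, convex and bounded with $0\in\operatorname{int}F$. Writing $\rho$ for the Minkowski gauge of $F$, we associate with (1.1) the *minimal time function* and the *minimal time projection*

$$T(x):=\inf_{y\in C}\rho(y-x),\qquad \Pi(x):=\{y\in C\mid \rho(y-x)=T(x)\}. \tag{1.2}$$

Colombo, Goncharov and Mordukhovich [4] treat existence and uniqueness of the projection, together with *lower regularity* of $T$, as the components of well-posedness of (1.1). Their final result [4, Theorem 5.5] links these components. Suppose that $\Pi$ is single-valued around $\bar x\notin C$, that proximal and limiting normals to $C$ coincide around $\Pi(\bar x)$, and that

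$$\|\Pi(x)-\Pi(\bar x)\|\le K\|x-\bar x\|^\alpha\quad\text{for all } x \text{ near }\bar x \tag{1.3}$$

with some $\alpha>1/2$. Then $T$ is lower regular at $\bar x$. Our objective is to find out how far (1.3) can be relaxed.

When $F$ is the unit ball, a single-valued continuous projection already makes $T$ continuously differentiable [3, 14]. For other dynamics, regularity of $T$ and $\Pi$ near the target is studied in [5, 9] under rotundity and smoothness assumptions on $F$ and $C$. Subdifferential estimates for general infimal convolutions are given in [13]. Ivanov and Thibault [10] give necessary and sufficient conditions for lower regularity, with examples on the sharpness of their assumptions. We know [10] only from its abstract, so we claim no priority for the bare fact that the exponent 1/2 can fail. Square-root behavior of minimizers is also familiar in parametric programming [8].

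Our contribution is to locate the threshold in terms of the *modulus of rotundity*

$$\delta_F(\varepsilon):=\inf\Big\{1-\rho\Big(\frac{v+w}2\Big)\ \Big|\ v,w\in F,\ \|v-w\|\ge\varepsilon\Big\}. \tag{1.4}$$

Theorem 5.1 shows that no bound $\delta_F\ge\omega$ with $\omega(\varepsilon)=o(\varepsilon^2)$ allows even the endpoint $\alpha=1/2$ in (1.3). The counterexample lies in $\mathbb R^3$, its target is uniformly prox-regular, and every state has a unique projection. Nevertheless $T$ fails to be Fréchet subdifferentiable at states arbitrarily close to the target.

Theorem 4.2 shows that the counterexample is optimal. If $\delta_F(\varepsilon)\ge\kappa\varepsilon^2$ and $C$ is prox-regular, then (1.3) can be replaced by continuity of $\Pi$ around $\bar x$. In finite dimensions it can simply be deleted. Neither set has to be smooth, and the state need not be close to the target. Prox-regularity here is the locally uniform version of the assumption on $C$ in [4].

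The paper is organized as follows. Section 2 collects the tools. Section 3 derives a quadratic growth estimate along optimal rays, and Section 4 uses it to characterize lower regularity. Section 5, which is independent of Sections 3 and 4, contains the counterexample and shows that its dimension is minimal.

## 2 Basic Definitions and Preliminaries

We identify $X$ with its dual and write $s_+:=\max\{s,0\}$. Fix $a,b>0$ with $a\|z\|\le\rho(z)\le b\|z\|$ for all $z$. We have

$$T(x)\le T(x')+\rho(x'-x), \tag{2.1}$$

so $T$ is $b$-Lipschitz. The support function of $F$ is denoted by $\sigma_F$. Note that $\sigma_F(-p)\le1$ implies $\|p\|\le b$.

The dynamics is *strongly convex* if $\delta_F(\varepsilon)\ge\kappa\varepsilon^2$ for some $\kappa>0$ and all $\varepsilon>0$. In this case sublinearity of $\rho$ gives, for $v,w\in F$ and $s,t\ge0$,

$$\rho(sv+tw)\le s+t-2\kappa\min\{s,t\}\|v-w\|^2. \tag{2.2}$$

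Taking $s=t=1$, we obtain

$$2\kappa\|v-w\|^2\le(1+\langle p,v\rangle)+(1+\langle p,w\rangle)\quad\text{whenever }\sigma_F(-p)\le1. \tag{2.3}$$

The *Fréchet subdifferential* $\widehat\partial T(x)$ is the closed convex set of all $p$ such that $T(x+h)\ge T(x)+\langle p,h\rangle-o(\|h\|)$. The *limiting subdifferential* $\partial T(x)$ consists of the weak limits of sequences $p_n\in\widehat\partial T(x_n)$ with $x_n\to x$. The function $T$ is *lower regular* at $x$ if these two sets coincide. The corresponding normal cones are denoted by $\widehat N(y;C)$ and $N(y;C)$, and $C$ is *normally regular* at $y$ if they coincide.

Since $T$ is Lipschitz, $\partial T(x)\ne\emptyset$ for all $x$ [11, Corollary 2.25]. We also use the mean value inequality [11, Corollary 3.51]: for all $x,x'$,

$$T(x')-T(x)\le\langle q,x'-x\rangle\quad\text{for some }z\in[x,x'],\ q\in\partial T(z). \tag{2.4}$$

The target is *prox-regular* at $\bar y\in C$ [14] if there are $\gamma,r>0$ such that

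$$\langle p,y'-y\rangle\le\gamma\|p\|\,\|y'-y\|^2\quad\text{for all }y,y'\in C\cap B(\bar y,r),\ p\in N(y;C). \tag{2.5}$$

It is *uniformly prox-regular* if (2.5) holds with $r=\infty$. Under (2.5) all limiting normals near $\bar y$ are proximal normals, as required in [4].

For $y\in\Pi(x)$ one has $\widehat\partial T(x)\subset\widehat N(y;C)\cap(-\partial\rho(y-x))$; see [5, 12] or [13, Proposition 4.4]. Suppose that $\Pi(x)=\{y\}$ and that nearby states $x'$ have projections tending to $y$ as $x'\to x$. Passing to the limit then gives

$$\partial T(x)\subset\Lambda(x):=N(y;C)\cap\big(-\partial\rho(y-x)\big). \tag{2.6}$$

Here $-p\in\partial\rho(y-x)$ means that $\sigma_F(-p)\le1$ and $\langle p,y-x\rangle=-T(x)$.

## 3 Quadratic Growth along Optimal Rays

In this section $F$ is strongly convex, and $\Pi$ is single-valued and continuous on an open set $U\subset X\setminus C$. No regularity of $C$ is assumed. We show that well-posedness spreads from $U$ along optimal rays toward the target. The first lemma adapts an argument of Vlasov [15].

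**Lemma 3.1 (ascent at unit rate).** *Let $x\in X$, $\tau>0$ and $S:=\sup\{T(z)\mid z\in x-\tau F\}$. Assume that $S>\tau$ and that all $z\in x-\tau F$ with $T(z)$ sufficiently close to $S$ belong to $U$. Then $S=T(x)+\tau$.*

**Proof.** The inequality $S\le T(x)+\tau$ follows from (2.1).

For $z\in U$ put $y:=\Pi(z)$, $t:=T(z)$, $v:=(y-z)/t$ and $z_h:=z-hv$, where $h>0$ is small. With $\mu:=h/(t+h)$ we have

$$\Pi(z_h)-z=(1-\mu)\big(\Pi(z_h)-z_h\big)+\mu\big(\Pi(z_h)-y\big).$$

Hence $t\le(1-\mu)T(z_h)+\mu b\|\Pi(z_h)-y\|$. By continuity of $\Pi$,

$$T(z_h)\ge T(z)+h-o(h). \tag{3.1}$$

Given $\varepsilon>0$, Ekeland's principle [7] provides $z=x-\tau w$, $w\in F$, such that $T(z)>S-\varepsilon$ and

$$T(z')\le T(z)+\varepsilon\|z'-z\|\quad\text{for all }z'\in x-\tau F.$$

For small $\varepsilon$ we have $z\in U$ and $T(z)>\tau$. Define $v$ and $z_h$ as above, and put $\theta:=\min\{1,2\kappa\|v-w\|^2\}$. For $h\le\tau$, (2.2) gives $w_h\in F$ with

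$$x-z_h=\tau w+hv=\big(\tau+(1-\theta)h\big)w_h.$$

The point $z':=x-\tau w_h=z_h+(1-\theta)hw_h$ satisfies $\|z'-z\|\le2h/a$. By (2.1) and (3.1), it also satisfies $T(z')\ge T(z)+\theta h-o(h)$. Thus $\theta\le2\varepsilon/a$, and so $\|v-w\|\to0$ as $\varepsilon\downarrow0$. Finally,

$$T(x)\le T(z+\tau v)+b\tau\|v-w\|\le S-\tau+b\tau\|v-w\|.$$

Letting $\varepsilon\downarrow0$ completes the proof. △

**Lemma 3.2 (ascent implies growth).** *Let $x\notin C$ and $\tau>0$ satisfy $\sup_{x-\tau F}T=T(x)+\tau$. Then $\Pi(x)=\{x+T(x)v\}$ for some $v\in F$ with $T(x-\tau v)=T(x)+\tau$. Moreover,*

$$2\kappa\min\{\tau,T(x)\}\|w-v\|^2\le t-T(x)\quad\text{whenever }t>0,\ w\in F,\ x+tw\in C. \tag{3.2}$$

**Proof.** Choose $w_n\in F$ with $T(x-\tau w_n)=T(x)+\tau-\varepsilon_n$ and $\varepsilon_n\to0$. For $t,w$ as in (3.2) we have $t\ge T(x)$ and $T(x-\tau w_n)\le\rho(tw+\tau w_n)$. Therefore (2.2) gives

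$$2\kappa\min\{\tau,T(x)\}\|w-w_n\|^2\le t-T(x)+\varepsilon_n.$$

Since $t$ can be taken arbitrarily close to $T(x)$, the sequence $\{w_n\}$ is Cauchy. Its limit $v$ satisfies (3.2) and $T(x-\tau v)=T(x)+\tau$. By (3.2), every minimizing sequence in (1.2) converges to $x+T(x)v$. △

Fix $\bar x\in U$ and put

$$\bar y:=\Pi(\bar x),\qquad\bar t:=T(\bar x),\qquad\bar v:=(\bar y-\bar x)/\bar t,\qquad x_t:=\bar y-t\bar v.$$

By (2.1), $T(x_t)=t$ and $\bar y\in\Pi(x_t)$ for $0\le t\le\bar t$.

**Proposition 3.3 (uniform growth near an optimal ray).** *For each $t_0\in(0,\bar t)$ there are $K>0$ and an open neighborhood $V\subset X\setminus C$ of the segment $[x_{t_0},\bar x]$ such that $\Pi$ is single-valued on $V$ and*

$$\|y-\Pi(x)\|^2\le K\big(\rho(y-x)-T(x)\big) \tag{3.3}$$

*for all $x\in V$ and $y\in C$ with $\rho(y-x)\le T(x)+1$. In particular,*

$$\|\Pi(x')-\Pi(x)\|^2\le2bK\|x'-x\|\quad\text{if }x,x'\in V,\ 2b\|x'-x\|\le1. \tag{3.4}$$

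**Proof.** Take $\tau_0\in(0,\bar t)$ with $\bar x-\tau_0F\subset U$, and put $\hat t:=\bar t+\tau_0$. Then $x_{\hat t}\in U$, and Lemmas 3.1 and 3.2 give $T(x_{\hat t})=\hat t$.

Let $0<\eta<t_0/(2b)$. Define $V$ as the set of points $x=x_t+h$ with $t\in[t_0,\bar t]$ and $\|h\|<\eta$. For such a point $T(x)\ge t_0/2$. Put $\tau:=\hat t-t\ge\tau_0$. Since $x-\tau\bar v=x_{\hat t}+h$, we have

$$S:=\sup_{x-\tau F}T\ge\hat t-b\eta>\tau.$$

On the other hand, for $z=x-\tau w$ with $w\in F$,

$$T(z)\le\rho(t\bar v+\tau w)+b\eta\le\hat t+b\eta-2\kappa\min\{t_0,\tau_0\}\|w-\bar v\|^2.$$

Thus $T(z)>S-b\eta$ forces $\|w-\bar v\|=O(\sqrt\eta)$. Hence $\|z-x_{\hat t}\|=O(\sqrt\eta)$, uniformly in $t$ and $h$.

For small $\eta$ all these points $z$ lie in $U$, so both lemmas apply at every $x\in V$. For $y\in C$ write $y=x+t'w$ with $t'=\rho(y-x)$. Then

$$y-\Pi(x)=(t'-T(x))w+T(x)(w-v),$$

and (3.3) follows from (3.2). Taking $y=\Pi(x')$ gives (3.4). △

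## 4 Lower Regularity via Strong Convexity of Dynamics

Keep the assumptions and notation of Section 3, and suppose in addition that (2.5) holds at $\bar y$. Fix $t_0\in(0,\bar t)$ with $8\gamma bt_0\le\kappa$, and take $V$ and $K$ from Proposition 3.3. At time $t_0$ the rotundity of $F$ dominates the nonconvexity of $C$. We transfer this information to time $\bar t$ by comparing the increments

$$\Delta_0(h):=T(x_{t_0}+h)-t_0,\qquad\Delta(h):=T(\bar x+h)-\bar t.$$

For $\varepsilon\ge0$ let $Q_\varepsilon$ be the set of all $p\in X$ satisfying

$$\sigma_F(-p)\le1,\qquad 1+\langle p,\bar v\rangle\le\varepsilon,\qquad\langle p,y-\bar y\rangle\le2\gamma b\|y-\bar y\|^2+\varepsilon\ \text{ for all }y\in C\cap B(\bar y,r).$$

By (2.5), $\Lambda(\bar x)\subset Q_0$. Furthermore, for each $\varepsilon>0$,

$$\partial T(x)\subset Q_\varepsilon\quad\text{for all }x\text{ sufficiently close to }\bar x\text{ or to }x_{t_0}. \tag{4.1}$$

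Indeed, let $q\in\partial T(x)\subset\Lambda(x)$, $v:=(\Pi(x)-x)/T(x)$ and $d:=\|\Pi(x)-\bar y\|$. Then $1+\langle q,\bar v\rangle\le b\|\bar v-v\|$, and (2.5) gives

$$\langle q,y-\bar y\rangle\le2\gamma b\|y-\bar y\|^2+2\gamma bd^2+bd.$$

Both $d$ and $\|\bar v-v\|$ tend to zero by (3.4).

**Lemma 4.1 (comparison of increments).** *There are $M,\eta_0>0$ such that, for all $\varepsilon\ge0$, $p\in Q_\varepsilon$ and $\|h\|\le\eta_0$,*

$$\Delta(h)\ge\langle p,h\rangle-ME,\quad\text{where }E:=\big(\Delta_0(h)-\langle p,h\rangle\big)_++\|h\|^2+\varepsilon. \tag{4.2}$$

**Proof.** The constants $M_i$ below, and the required smallness of $h$, do not depend on $\varepsilon$ or $p$.

*Step 1: estimate at time $t_0$.* Put $t_1:=t_0+\Delta_0(h)\in[t_0/2,2t_0]$ and write

$$y:=\Pi(x_{t_0}+h)=x_{t_0}+h+t_1w,\qquad w\in F.$$

As $h\to0$ we have $y\to\bar y$ and $w\to\bar v$. Since $y-\bar y=h+t_1w-t_0\bar v$, inequality (2.3) and the definition of $Q_\varepsilon$ give

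$$\begin{aligned}\Delta_0(h)-\langle p,h\rangle&=t_1(1+\langle p,w\rangle)-t_0(1+\langle p,\bar v\rangle)-\langle p,y-\bar y\rangle\\&\ge2\kappa t_1\|w-\bar v\|^2-2\gamma b\|y-\bar y\|^2-(t_1+t_0+1)\varepsilon.\end{aligned}$$

Now $\|y-\bar y\|^2\le2t_1^2\|w-\bar v\|^2+2(1+b/a)^2\|h\|^2$ and $4\gamma bt_1\le\kappa$. Hence, for all small $h$,

$$\tfrac12\kappa t_0\|w-\bar v\|^2\le\Delta_0(h)-\langle p,h\rangle+M_1(\|h\|^2+\varepsilon). \tag{4.3}$$

*Step 2: the line from $y$ to $\bar x+h$.* Define

$$t_2:=\bar t+\Delta_0(h),\qquad w':=\frac{t_1w+(\bar t-t_0)\bar v}{t_2}\in F,\qquad h':=h+t_1(w-w').$$

Then $y-t_1w'=x_{t_0}+h'$ and $y-t_2w'=\bar x+h$, and $h'\to0$ as $h\to0$. The function $D(t):=t-T(y-tw')$ is nonnegative and Lipschitz on $[t_1,t_2]$, with

$$D(t_1)=\Delta_0(h)-\Delta_0(h'),\qquad D(t_2)=\Delta_0(h)-\Delta(h).$$

We have $w-w'=\lambda(w-\bar v)$ with $0\le\lambda\le1$, and $\langle p,w-\bar v\rangle\ge-\varepsilon$. Thus $\langle p,h'\rangle\ge\langle p,h\rangle-t_1\varepsilon$, and $\|h'\|^2\le M_2E$ by (4.3). Applying (4.3) to $h'$ and discarding its left-hand side, we obtain

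$$D(t_1)\le\Delta_0(h)-\langle p,h'\rangle+M_1(\|h'\|^2+\varepsilon)\le M_3E.$$

*Step 3: a differential inequality.* For small $h$ and all $t\in[t_1,t_2]$, the point $z:=y-tw'$ lies in $V$, we have $D(t)\le1$, and both $y$ and $\Pi(z)$ lie in $B(\bar y,r)$. For $q\in\partial T(z)$, relations (2.6), (2.5) and (3.3) yield

$$t(1+\langle q,w'\rangle)=D(t)+\langle q,y-\Pi(z)\rangle\le D(t)+\gamma b\|y-\Pi(z)\|^2\le(1+\gamma bK)D(t).$$

By (2.4), each difference quotient of $D$ is at most $1+\langle q,w'\rangle$ for some such $q$ at an intermediate time. Consequently

$$D'(t)\le2t_0^{-1}(1+\gamma bK)D(t)\quad\text{for almost all }t\in[t_1,t_2].$$

Gronwall's lemma gives $D(t_2)\le M_4E$. Since $\Delta(h)=\Delta_0(h)-D(t_2)$, estimate (4.2) now follows from (4.3). △

**Theorem 4.2 (characterization of lower regularity for strongly convex dynamics).** *Let $X$ be a Hilbert space, let $F$ be strongly convex, and let $U\subset X\setminus C$ be open. Assume that $C$ is prox-regular at every point of $\Pi(U)$. Then the following are equivalent:*

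*(a) $\Pi$ is single-valued and continuous on $U$;*

*(b) $\Pi$ is single-valued and locally 1/2-Hölder on $U$;*

*(c) $T$ is lower regular at every point of $U$;*

*(d) $\widehat\partial T(x)\ne\emptyset$ for every $x\in U$.*

*If they hold, then*

$$\widehat\partial T(x)=\partial T(x)=N(\Pi(x);C)\cap\big(-\partial\rho(\Pi(x)-x)\big),\qquad x\in U. \tag{4.4}$$

*If $\dim X<\infty$, they are also equivalent to single-valuedness of $\Pi$ on $U$.*

**Proof.** Proposition 3.3 gives (a)⇔(b). We have (c)⇒(d) because $\partial T(x)\ne\emptyset$. In finite dimensions $\Pi$ is locally bounded with closed graph, so single-valuedness implies continuity.

The implication (d)⇒(a) goes back to [1, Lemma 6] and [4, Theorem 3.3]. We include the short argument. Let $p\in\widehat\partial T(x)$; then $\sigma_F(-p)\le1$ by (2.1). Suppose that $x+t_nw_n\in C$, $w_n\in F$ and $t_n\to T(x)$. For small $s>0$,

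$$T(x)+s\langle p,w_n\rangle-o(s)\le T(x+sw_n)\le t_n-s,$$

where $o(s)$ is uniform in $n$. Hence $1+\langle p,w_n\rangle\to0$, and $\{w_n\}$ is Cauchy by (2.3). Thus every minimizing sequence in (1.2) converges, and interlacing two of them shows that the limit is unique. Since $\{\Pi(x_n)\}$ is minimizing for $x$ whenever $x_n\to x$ in $U$, we obtain (a).

It remains to show that (a) implies $\Lambda(\bar x)\subset\widehat\partial T(\bar x)$ for each $\bar x\in U$. Together with (2.6), this gives (c) and (4.4). To make the estimates uniform in the direction of $h$ we use almost farthest points, a device familiar from [6].

Fix $z\in X$ and put

$$R:=\lim_{\varepsilon\downarrow0}\ \sup_{q\in Q_\varepsilon}\|q+z\|^2.$$

Choose $\varepsilon_j\downarrow0$ and $p_j\in Q_{\varepsilon_j}$ such that $\|p_j+z\|^2\to R$ and $p_j$ converges weakly to some $p$. We claim that $p\in\widehat\partial T(\bar x)$.

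Given $L\ge1$, take $\varepsilon>0$ with $\sup_{Q_\varepsilon}\|q+z\|^2<R+L^{-2}$. For all large $j$ we then have

$$2\langle q-p_j,p_j+z\rangle+\|q-p_j\|^2\le L^{-2}\quad\text{for all }q\in Q_\varepsilon.$$

Put $h_j:=h+L\|h\|(p_j+z)$, so that $\|h_j\|=O(\|h\|)$ uniformly in $j$. Since $s-Ls^2/2\le1/(2L)$ for all real $s$, every $q\in Q_\varepsilon$ satisfies

$$\langle q-p_j,h_j\rangle\le\|h\|/L,\qquad\langle q-p_j,h_j-h\rangle\le\|h\|/L.$$

For small $h$, independently of $j$, relations (2.4) and (4.1) therefore give

$$\Delta_0(h_j)\le\langle p_j,h_j\rangle+\|h\|/L,\qquad\Delta(h_j)-\Delta(h)\le\langle p_j,h_j-h\rangle+\|h\|/L.$$

Applying Lemma 4.1 to $p_j$ and $h_j$, we arrive at

$$\Delta(h)\ge\langle p_j,h\rangle-(M+1)\|h\|/L-M\|h_j\|^2-M\varepsilon_j.$$

Letting $j\to\infty$ and then $h\to0$ shows that

$$\liminf_{h\to0}\frac{\Delta(h)-\langle p,h\rangle}{\|h\|}\ge-\frac{M+1}L.$$

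Since $L$ is arbitrary, the claim follows.

Finally, let $x^*\in\Lambda(\bar x)\subset Q_0$ and $e\in X$. Apply the claim with $z=ne$, $n\in\mathbb N$. We have

$$\|x^*+ne\|^2\le R\le b^2+2n\langle p,e\rangle+n^2\|e\|^2,$$

and hence $\langle x^*,e\rangle\le\langle p,e\rangle+b^2/(2n)$. Letting $n\to\infty$ gives

$$\langle x^*,e\rangle\le\sup\{\langle p,e\rangle\mid p\in\widehat\partial T(\bar x)\}\quad\text{for all }e\in X.$$

The set $\widehat\partial T(\bar x)$ is closed and convex, so it contains $x^*$. △

## 5 Failure of Lower Regularity below Quadratic Rotundity

We now show that the quadratic modulus in Theorem 4.2 cannot be replaced by any modulus of order $o(\varepsilon^2)$.

**Theorem 5.1 (uniqueness and 1/2-Hölder continuity do not imply subdifferentiability).** *Let $\omega\colon(0,\infty)\to[0,\infty)$ satisfy $\omega(\varepsilon)/\varepsilon^2\to0$ as $\varepsilon\downarrow0$. Then there are a symmetric, strictly convex dynamics $F\subset\mathbb R^3$ and a uniformly prox-regular target $C\subset\mathbb R^3$ such that:*

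*(i) $\delta_F(\varepsilon)\ge\omega(\varepsilon)$ for all sufficiently small $\varepsilon>0$;*

*(ii) $\Pi$ is single-valued on $\mathbb R^3$;*

*(iii) $\Pi$ is locally 1/2-Hölder on $\mathbb R^3\setminus C$;*

*(iv) $T(0,0,-t)=t$ and $\widehat\partial T(0,0,-t)=\emptyset$ for every $t>0$.*

Corners of a unit ball are a classical source of nonconvex sets with unique projections [2]. Here we use a sequence of corners whose normal cones cover all slopes in one variable except for a sparse family of intervals. The target is an epigraph whose concave parts avoid the slopes in those intervals.

**Proof.** Points of $\mathbb R^3$ are written as $(s,u,z)$.

*Step 1: the dynamics.* Put $r_0:=1$ and $\tau_k:=4^{-k}r_k$. Choose the numbers $r_k>0$, $k\ge1$, inductively so that

$$r_k\le\tau_{k-1}/100\qquad\text{and}\qquad\omega(\varepsilon)\le10^{-5}4^{-k}\varepsilon^2\ \text{ for }0<\varepsilon\le80r_k. \tag{5.1}$$

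In particular, $\tau_{k+1}\le\tau_k/400$. Let $g$ be the even continuous function on $[-1,1]$ with $g(0)=0$ and

$$g'(s)=\tau_k+4^{-k}s\quad\text{for }r_{k+1}<s<r_k.$$

On this interval $\tau_k<g'<2\tau_k$. Thus $g$ is strictly convex and 2-Lipschitz, and $g(1)>1$. Define $\ell\in(0,1)$ by $g(\ell)=1$, and set

$$F:=\{(s,u,z)\mid|s|\le1,\ \Psi(s,u,z)\le1\},\qquad\Psi:=g(s)+u^2+3|u|+|z|. \tag{5.2}$$

Let $G(m)$ be the unique maximizer of $ms-g(s)$ over $[-\ell,\ell]$. The function $G$ is odd, continuous and nondecreasing. It equals $r_{k+1}$ on $[2\tau_{k+1},\tau_k]$ and $\ell$ on $[2,\infty)$. Hence it is constant on each component of

$$(0,\infty)\setminus J,\qquad J:=\bigcup_{k\ge0}[\tau_k,2\tau_k]. \tag{5.3}$$

To prove (i), let $80r_{k+1}<\varepsilon\le80r_k$ with $k\ge1$. Take $v_i=(s_i,u_i,z_i)\in F$, $i=1,2$, with $\|v_1-v_2\|\ge\varepsilon$, and let $v=(s,u,z)$ be their midpoint. There are three cases.

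- If $|u_1-u_2|\ge\varepsilon/10$, the term $u^2$ gives $1-\Psi(v)\ge\varepsilon^2/400$.
- If $d:=|s_1-s_2|\ge\varepsilon/10$, then $g'$ increases by at least $4^{-k}(d/2-2r_{k+1})\ge4^{-k}d/4$ across $[s-d/4,s+d/4]$. Therefore
$$1-\Psi(v)\ge\frac12\int_0^{d/2}\big(g'(s+\xi)-g'(s-\xi)\big)\,d\xi\ge\frac{4^{-k}d^2}{32}.$$
- Otherwise $|z_1-z_2|\ge0.8\varepsilon$. Assuming $|z_1|\ge|z_2|$, we have $|z|=|z_1|-|z_1-z_2|/2$. Since $\Psi$ is 2-Lipschitz in $s$ and 4-Lipschitz in $u$ on $F$, we get $\Psi(v)\le\Psi(v_1)-\varepsilon/10$.

In all cases $1-\Psi(v)\ge4^{-k}\varepsilon^2/3200$. The function $\Psi$ is 5-Lipschitz on $F$ and equals 1 on its boundary, and $F\subset B(0,2)$. Radial projection onto the boundary thus gives $1-\Psi(v)\le10(1-\rho(v))$. Hence $\delta_F(\varepsilon)\ge4^{-k}\varepsilon^2/32000$, which proves (i) and strict convexity.

*Step 2: the target.* Define

$$\begin{aligned}\chi_k(s,u)&:=2^{-k}u-3\tau_ks-\tau_k^2,\\ \phi(s)&:=s_+^2+\sum_{k\ge0}2^{k+8}\tau_k\,(s-\tau_k/16)_+,\\ \psi(s,u)&:=u-2s_+^2+\phi(-s)+\sum_{k\ge0}\chi_k(s,u)_+,\end{aligned}$$

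and put

$$f(s,u):=\max\{\psi(s,u),\psi(-s,-u)\},\qquad C:=\{(s,u,z)\mid z\ge f(s,u)\}. \tag{5.4}$$

The series converge locally uniformly, and $f+2s^2$ is convex. The subgradient inequality for this convex function shows that (2.5) holds with $\gamma=2$ and $r=\infty$. The functions $\psi$ and $f$ are 3-Lipschitz in $u$. Both $F$ and $C$ are invariant under $(s,u,z)\mapsto(-s,-u,z)$.

The difference $\Theta(s,u):=\psi(s,u)-\psi(-s,-u)$ is increasing and 6-Lipschitz in $u$, and $\Theta+3s|s|$ is nonincreasing in $s$. So $\Theta(\cdot,u)$ has a unique zero $c(u)$, and $f(s,u)=\psi(s,u)$ for $s\le c(u)$. The function $c$ is odd and increasing. Since $s'|s'|-s|s|\ge(s'-s)^2/2$ for $s<s'$, we also have

$$|c(u)-c(u')|\le2|u-u'|^{1/2}. \tag{5.5}$$

In particular,

$$0<s<c(u)\quad\Longrightarrow\quad s^2\le4u. \tag{5.6}$$

*Step 3: monotonicity.* Let $\partial_sf(s,u)$ be the closed interval between the one-sided derivatives of $f(\cdot,u)$ at $s$. We claim that

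$$s<s',\quad m\in\partial_sf(s,u),\quad m'\in\partial_sf(s',u)\quad\Longrightarrow\quad G(m)\le G(m'). \tag{5.7}$$

Fix $u$. The zeros of $\chi_k(\cdot,u)$ tend to $\pm\infty$ if $u\ne0$ and to 0 if $u=0$. Thus $f(\cdot,u)$ is piecewise quadratic, and its breakpoints can accumulate only at 0. At each breakpoint, and at 0, the derivative $f_s$ can only jump upward, because $f+2s^2$ is convex. It therefore suffices to show that $G\circ f_s$ is constant on each concave piece.

By symmetry we may assume that the piece lies in $0<s<c(u)$, so that $u>0$. On this piece

$$-f_s(s,u)=4s+3\sum_{j:\ \chi_j(s,u)>0}\tau_j>0. \tag{5.8}$$

Suppose that this number belongs to $[\tau_k,2\tau_k]$. Then $\chi_j(s,u)\le0$ for all $j\le k$, and consequently $\tau_k/8\le s\le\tau_k/2$. The inequality $\chi_k(s,u)\le0$ now gives $u\le\frac52\,2^k\tau_k^2$. But

$$\psi(s,u)\le3u,\qquad\psi(-s,-u)\ge-u+\phi(s)\ge-u+16\cdot2^k\tau_k^2.$$

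Hence $\Theta(s,u)<0$, which contradicts $s<c(u)$. So $-f_s$ avoids $J$ on the piece, and (5.3) proves (5.7).

*Step 4: uniqueness.* Let $x=(s_0,u,z_0)\notin C$ and $t:=T(x)$. A projection exists by compactness. Write it as $y=x+t(\xi,\beta,\zeta)$ with $(\xi,\beta,\zeta)\in F$, and consider

$$H(\xi'):=f(s_0+t\xi',u)+tg(\xi'),\qquad|\xi'|\le\ell.$$

By minimality of $t$, the set $x+tF$ misses $\operatorname{int}C$. Testing this with the velocities $(\xi',0,1-g(\xi'))$ gives $H\ge z_0+t$. Since $y\in C$, we also have

$$z_0+t\big(1-g(\xi)-\beta^2-3|\beta|\big)\ge z_0+t\zeta\ge f(s_0+t\xi,u)-3t|\beta|,$$

that is, $H(\xi)+t\beta^2\le z_0+t$. Hence $\beta=0$ and $\xi$ minimizes $H$.

It follows that $y=(s,u,f(s,u))$ with $s=s_0+t\xi$. The optimality condition for $H$ reads

$$s+tG(m)=s_0\quad\text{for some }m\in\partial_sf(s,u). \tag{5.9}$$

For arbitrary $s_0$, $u$ and $t>0$, equation (5.9) has a solution because $H$ attains its minimum. By (5.7) the solution is unique, and we denote it by $S(s_0,u,t)$. This proves (ii).

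*Step 5: the Hölder estimate.* From (5.7), (5.9) and $|G|\le1$ we get

$$|S(s_0,u,t)-S(s_0',u,t')|\le|s_0-s_0'|+|t-t'|.$$

Since $T$ and $f$ are locally Lipschitz, (iii) will follow from

$$|S(s_0,u,t)-S(s_0,u',t)|\le62\sqrt\eta,\qquad\eta:=|u-u'|. \tag{5.10}$$

Assume that $s:=S(s_0,u,t)<s':=S(s_0,u',t)$. The corresponding slopes in (5.9) satisfy $G(m)>G(m')$. By (5.7) and monotonicity of $G$,

$$f_s(\xi,u)>f_s(\xi',u')\quad\text{for all }\xi,\xi'\in I:=(s,s')\text{ at which these derivatives exist}. \tag{5.11}$$

By (5.5), the part of $I$ between $c(u)$ and $c(u')$ has length at most $2\sqrt\eta$. By symmetry, it suffices to show that the part to the left of both points has length at most $30\sqrt\eta$. There $f=\psi$ for both $u$ and $u'$. Split this part at 0 into $I_-$ and $I_+$.

On $I_-$ both $f(\xi,u)-\xi^2$ and $f(\xi,u')-\xi^2$ are convex in $\xi$. Comparing the first derivative in (5.11) with its limit at the left endpoint of $I_-$, and the second with its limit at the right endpoint, gives

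$$f_s(\xi,u)-f_s(\xi,u')\ge2|I_-|\quad\text{for almost all }\xi\in I_-.$$

Integrating and using the Lipschitz bound in $u$, we get $2|I_-|^2\le6\eta$. So $|I_-|\le2\sqrt\eta$.

By (5.8) and (5.11), almost every point of $I_+$ belongs to one of the sets

$$I_k:=\{\xi\in I_+\mid\chi_k(\xi,u)\,\chi_k(\xi,u')<0\}.$$

Put $\lambda_k:=2^k\tau_k$. The definition of $\chi_k$ gives $|I_k|\le\eta/\lambda_k$. For $\xi\in I_k$ we also have, by (5.6),

$$\xi^2\le4\min\{u,u'\}\le12\lambda_k\xi+4\lambda_k^2,$$

so that $I_k\subset(0,13\lambda_k)$. Since $\lambda_{k+1}\le\lambda_k/2$,

$$|I_+|\le\sum_{\lambda_k\ge\sqrt\eta}\frac\eta{\lambda_k}+\sum_{\lambda_k<\sqrt\eta}13\lambda_k\le28\sqrt\eta.$$

This proves (5.10).

*Step 6: absence of subgradients.* Fix $t>0$. We have $f(s,0)\ge0=f(0,0)$, and by Step 4 the projection of $(0,0,-t)$ has $u=0$. Since $|z|\le1$ on $F$ and $(0,0,1)\in F$, it follows that $T(0,0,-t)=t$.

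Put $s_k:=\min\{1,t/2\}\,r_k$ and $u_k:=\frac32s_k^2$. For $j<k$ we have $s_k\le\tau_j/100$. Hence all terms with index $j<k$ vanish in the series defining $\psi(s_k,u_k)$ and $\psi(-s_k,-u_k)$. Estimating the remaining terms gives

$$\psi(s_k,u_k)\le-\tfrac12s_k^2+2^{1-k}u_k,\qquad\psi(-s_k,-u_k)\le-\tfrac12s_k^2+2^{k+10}\tau_ks_k.$$

Since $2^k\tau_k=2^{-k}r_k$, we obtain

$$f(s_k,u_k)\le-\tfrac12s_k^2+o(s_k^2).$$

Let $t_k:=t-s_k^2/4$. For large $k$ we have $s_k/t_k\le r_k$, and therefore $t_kg(s_k/t_k)\le2\tau_ks_k=o(s_k^2)$. Consequently, for large $k$,

$$t_kg(s_k/t_k)+|t+f(s_k,u_k)|\le t_k.$$

This says that the point $(s_k,u_k,f(s_k,u_k))$ of $C$ belongs to $(0,u_k,-t)+t_kF$. Using also the symmetry of $F$ and $C$, we conclude that

$$T(0,\pm u_k,-t)\le T(0,0,-t)-u_k/6.$$

The second coordinate of a Fréchet subgradient at $(0,0,-t)$ would have to be both at most $-1/6$ and at least $1/6$. This proves (iv). △

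At each point $(0,0,-t)$ this problem satisfies all the assumptions of [4, Theorem 5.5], except that $\alpha=1/2$. The next result shows that three dimensions are necessary.

**Proposition 5.2 (lower regularity in the plane).** *Let $X=\mathbb R^2$, $\bar x\notin C$ and $\Pi(\bar x)=\{\bar y\}$. If $C$ is normally regular at $\bar y$, then $T$ is lower regular at $\bar x$.*

**Proof.** By compactness, projections of $\bar x+h$ exist and tend to $\bar y$ as $h\to0$. Thus (2.6) holds, and it suffices to prove that $\Lambda(\bar x)\subset\widehat\partial T(\bar x)$.

If $\Lambda(\bar x)=\{p\}$, then all limiting subgradients at nearby points tend to $p$, since $\partial T$ is bounded with closed graph. Inequality (2.4) then gives $p\in\widehat\partial T(\bar x)$.

Otherwise $\Lambda(\bar x)$ contains two distinct points of the line $\langle p,\bar y-\bar x\rangle=-T(\bar x)$, and these form a basis of $\mathbb R^2$. For $y\in\Pi(\bar x+h)$ and $p\in\Lambda(\bar x)$ we have

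$$T(\bar x+h)\ge T(\bar x)+\langle p,h\rangle-\langle p,y-\bar y\rangle. \tag{5.12}$$

Together with normal regularity, this gives

$$-2b\|h\|\le\langle p,y-\bar y\rangle\le o(\|y-\bar y\|).$$

Applying these bounds to the two basis vectors yields $\|y-\bar y\|=O(\|h\|)$. Now (5.12) shows that every $p\in\Lambda(\bar x)$ is a Fréchet subgradient. △

We close by checking that the assumptions of Theorem 4.2 do not force (1.3) with any $\alpha>1/2$.

**Example 5.3 (the exponent in Theorem 4.2 is optimal).** *There are a strongly convex $F\subset\mathbb R^3$, a convex target $C$ and a point $\bar x\notin C$ at which (1.3) fails for every $\alpha>1/2$.*

**Proof.** Take $F$ from (5.2) with $g(s)=s^2$. The three cases of Step 1 show that it is strongly convex. With $\beta_k:=2^{-k^2}$, let $C$ be the epigraph of the convex function

$$f(s,u):=\sum_{k\ge0}(2^{-k}u-2\beta_ks)_+.$$

Then $\Pi$ is single-valued, and $\Pi(\bar x)=0$ for $\bar x:=(0,0,-1)$.

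Put $u_k:=2^{k+1}\beta_k^2$, $x_k:=(0,u_k,-1)$ and $t:=T(x_k)\ge1$. As in Step 4, the first coordinate of $\Pi(x_k)$ minimizes $f(s,u_k)+s^2/t$ over $[-t,t]$. This function is strictly decreasing for $s<\beta_k$. Thus $\|\Pi(x_k)-\Pi(\bar x)\|\ge\beta_k$, while $\beta_k/u_k^\alpha\to\infty$ for every $\alpha>1/2$. △

**Remark 5.4 (on the scope of the results).**

(i) Theorems 4.2 and 5.1 identify the threshold among lower bounds on the modulus of rotundity. They do not assert that every dynamics without a quadratic modulus admits a counterexample. For instance, if $F\subset\mathbb R^n$ is smooth and $\Pi(\bar x)$ is a singleton, then so is $\Lambda(\bar x)$, and the first case in the proof of Proposition 5.2 applies.

(ii) Step 3 of Lemma 4.1 uses one constant $\gamma$ at all target points near $\bar y$. We do not know whether Theorem 4.2 remains true under the pointwise proximal regularity assumed in [4].
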